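# An Asymptotic Wendel Formula for the Coverage Bounds of Empirical Likelihood Methods for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract** The coverage probability of an empirical likelihood confidence region based on $k$ moment conditions cannot exceed $1-\beta_k$, where $\beta_k$ is the probability that the convex hull constraint is violated. We show that the cases $k=1,2$ determine all the others asymptotically:
$$\beta_k\sim\beta_1\frac{\lambda^{k-1}}{(k-1)!},\qquad \lambda=\frac{\beta_2}{\beta_1}.$$
For fixed $k$, this holds for the large sample bound of blockwise empirical likelihood as the block fraction $b$ tends to zero. It also holds for the finite sample bounds of the blockwise method as $b\to0$, and of the expansive method as the sample grows, when the moment conditions are Gaussian with short memory, a positive spectral density and autocovariance matrices proportional to one matrix. For the large sample bound, and for the finite sample blockwise bound if the autocorrelations are also nonnegative and of finite range, the relative error is $O(k^2b)$ uniformly in $k\le cb^{-1/2}$. This order cannot be improved in general. The results follow from two theorems on convex hulls of weakly dependent Gaussian processes, which need neither exchangeability nor a Markov property.

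## 1 Introduction

Empirical likelihood [EL, Owen (2001)] has a finite log-likelihood ratio only when the convex hull of the moment conditions surrounds the origin. The probability $1-\beta_k$ of this event limits the coverage of every EL region with a finite critical value [Tsao (2004)]. For $n$ independent observations with a common symmetric density in $\mathbb R^k$, Wendel (1962) found
$$\beta_k=2^{1-n}\sum_{j=0}^{k-1}\binom{n-1}{j}.\tag{1}$$

Zhang and Shao (2014) raised the corresponding problem for time series. They considered blockwise EL [BEL, Kitamura (1997)] and expansive blockwise EL [EBEL, Nordman et al. (2013)]. Building on Shepp (1971), they evaluated the large sample bound of BEL for $k=1$. For $k>1$ they used the coordinate directions to obtain
$$\beta_k\ge 1-(1-\beta_1)^k.\tag{2}$$
Their simulations show that (2) is conservative. We ask what should replace it: can the bound in dimension $k$ be recovered from the one-dimensional problem?

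The answer is asymptotically yes, once one more number is taken from that problem. Let $F(h)$ be the probability that one standardized coordinate stays above $-h$. Under the Gaussian and weak dependence assumptions of Section 3, we prove that
$$\beta_k\sim\beta_1\frac{\lambda^{k-1}}{(k-1)!},\qquad \lambda=\frac{\beta_2}{\beta_1}=\sqrt{\frac\pi2}\,\frac{F'(0+)}{F(0)}.\tag{3}$$
In (1) we have $\lambda=n$, so $\lambda$ acts as an effective sample size. It is of order $1/b$ for BEL and of order $\log n$ for EBEL. As $b\to0$, inequality (2) therefore misses a factor of order $b^{-(k-1)}$.

The closest earlier results concern exactly solvable models. Kabluchko et al. (2017) obtained (3), with $\lambda\sim\frac12\log n$, for symmetric random walks in general position. Kabluchko (2026b) removed the general position requirement. Kabluchko (2026a, Theorem 1.3) obtained such asymptotics for the Ornstein–Uhlenbeck process and its circular version. The exact formulas behind these results come from the symmetries of independent increments, which overlapping block means and partial sums of dependent data lack. The results for independent points and random walks do not require normality, whereas ours do.

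Our contribution is (i) to prove (3) for fixed $k$ for a general class of weakly dependent Gaussian processes, with no exact formula available; and (ii) to bound the relative error by $Ck^2/\lambda$, uniformly in $k\le c\sqrt\lambda$, for a class with nonnegative correlations of finite range. Both proofs use the fact that the logarithm of a Gaussian barrier probability is concave in the barrier, and becomes convex when half the squared Cameron–Martin norm is added. For small, slowly varying barriers it is therefore almost linear.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $a\sim a'$ if $a/a'\to1$, and $a\asymp a'$ if $c\le a/a'\le C$. Inequalities between vectors are coordinatewise. The unit sphere of $\mathbb R^k$ is $\mathcal S^{k-1}$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

## 2 The convex hull constraint for BEL and EBEL

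Let $f_1,\dots,f_n\in\mathbb R^k$ be the moment conditions evaluated at the true parameter. BEL with block size $m=nb$ uses the points
$$m^{-1}(f_{i+1}+\dots+f_{i+m}),\qquad 0\le i\le n-m.$$
EBEL with positive weights uses positive multiples of the sums $f_1+\dots+f_i$, $1\le i\le n$. In each case the *finite sample bound* is the probability that the origin is interior to the convex hull of these points. We study it under the following condition.

**Assumption 2.1.** The sequence $(f_j)$ is centered and Gaussian, with $\operatorname{Cov}(f_{j+l},f_j)=\gamma_l\Sigma$ and $\Sigma$ positive definite. Moreover $\sum_l|l||\gamma_l|<\infty$, and $\sum_l\gamma_le^{il\omega}>0$ for all $\omega$.

The models in Tables 1 and 2 of Zhang and Shao (2014) satisfy this assumption. The bounds do not depend on $\Sigma$, so we take $\Sigma=I_k$. The sequence $(\gamma_l)$ is held fixed when dimensions are compared.

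The *large sample bound* of BEL arises when $n\to\infty$ with $b$ fixed. It requires only a functional central limit theorem for the data. By Lemma 3.1 of Zhang and Shao (2014) and Brownian scaling, it is the probability that the origin is interior to the convex hull of
$$\{W_k(t+1)-W_k(t):0\le t\le L-1\},\qquad L=1/b,$$
where $W_k$ is a standard Brownian motion in $\mathbb R^k$.

All three bounds fit one framework. Let $T\subset[0,L]$ be compact and meet $[j,j+1]$ for every integer $0\le j\le L-1$. Let $(X_t)_{t\in T}$ be a centered Gaussian process with continuous paths, unit variances, correlations $r_{st}$ and nonsingular finite-dimensional distributions. Let $\mathbf X_t\in\mathbb R^k$ consist of $k$ independent copies of $X_t$. Define
$$\beta_k=P\big(\exists u\in\mathcal S^{k-1}:\ u^\top\mathbf X_t\ge0\ \text{for all }t\in T\big),\qquad F(h)=P\big(\min_TX_t\ge-h\big),$$
and put $\lambda=\beta_2/\beta_1$. By the supporting hyperplane theorem, $\beta_k$ is the probability that the origin is not interior to the hull.

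## 3 Bounds on the coverage probabilities

### 3.1 Fixed dimension

The first lemma is a form of the classical Crofton formula. It shows that $\lambda$ is a one-dimensional quantity.

**Lemma 3.1.** *If $\beta_1>0$, then $\beta_1=2F(0)$ and $\beta_2=\sqrt{2\pi}\,F'(0+)$.*

Now consider a sequence of such processes with $L\to\infty$. They need not be stationary.

**Assumption 3.1.** There are a constant $C_0$ and a nonincreasing integrable function $\psi$ on $[0,\infty)$, common to the sequence, such that:

(i) $|r_{st}|\le\psi(|s-t|)$;

(ii) $E\sup_{T\cap[j,j+1]}|X_t|\le C_0$ for all $j$;

(iii) for every $\varphi\in C_c^\infty(\mathbb R)$ there are variables $\zeta$, jointly Gaussian with $X$, for which
$$\sup_{t\in T}|\operatorname{Cov}(X_t,\zeta)-\varphi(t/L)|\to0,\qquad \limsup\frac{\operatorname{Var}\zeta}{L}\le C_0\int\varphi^2 .$$

Condition (iii) plays the role of a positive long run variance.

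**Theorem 3.1.** *Under Assumption 3.1 we have $\lambda\asymp L$ for large $L$, and for every fixed $k\ge1$,*
$$\beta_k\sim\beta_1\frac{\lambda^{k-1}}{(k-1)!}.$$

The growth rate of $\lambda$ is determined by the persistence exponent of $X$.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds and that $-L^{-1}\log F(h)\to\vartheta(h)$ for all $h$ near zero. Then $\vartheta$ is differentiable at zero, and*
$$\lambda/L\to\kappa:=-\sqrt{\pi/2}\,\vartheta'(0)\in(0,\infty).$$

For a stationary process with nonnegative correlations, $\vartheta$ exists by subadditivity and the inequality of Slepian (1962). See Feldheim et al. (2021) for more general conditions.

### 3.2 Growing dimension

Stronger conditions on the correlations give a nonasymptotic result.

**Assumption 3.2.** Condition (ii) of Assumption 3.1 holds. All correlations are nonnegative, with $r_{st}=0$ for $|s-t|\ge1$ and $r_{st}\ge1/2$ for $|s-t|\le1/C_0$. There is a variable $\zeta$, jointly Gaussian with $X$, such that $\operatorname{Cov}(X_t,\zeta)=1$ on $T$ and $\operatorname{Var}\zeta\le C_0L$.

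**Theorem 3.2.** *Under Assumption 3.2 there are $c,C>0$, depending only on $C_0$, such that whenever $1\le k\le c\sqrt L$ we have $cL\le\lambda\le CL$ and*
$$\left|\frac{(k-1)!\,\beta_k}{\beta_1\lambda^{k-1}}-1\right|\le\frac{Ck^2}{L}.\tag{4}$$

**Remark 3.1.** Independent observations satisfy Assumption 3.2 with $L=n$. By (1), the ratio in (4) then tends to $e^{-x^2/2}$ when $k\sim x\sqrt n$. So neither the order of the error nor the range $k=o(\sqrt L)$ for (3) can be improved under this assumption.

### 3.3 Consequences for BEL and EBEL

**Proposition 3.2.**

*(a) For the large sample bound of BEL, (4) holds with $L=1/b$ for $k\le cb^{-1/2}$. As $b\to0$ we have $\lambda\sim\kappa/b$, where $\kappa$ is the constant of Proposition 3.1 for the process $W_1(t+1)-W_1(t)$.*

*(b) Under Assumption 2.1, the finite sample bound of BEL satisfies (3) for fixed $k$ whenever $n/m\to\infty$, with $\lambda\asymp n/m$. If in addition all $\gamma_l\ge0$ and $\gamma_l=0$ for $|l|>q$, the relative error is at most $Ck^2m/n$ for $k\le c\sqrt{n/m}$. Here $c$ and $C$ depend only on $(\gamma_l)$.*

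*(c) Under Assumption 2.1, the finite sample bound of EBEL satisfies (3) for fixed $k$ as $n\to\infty$, with $\lambda\asymp\log n$.*

Part (b) allows the block size to be fixed or to grow at any rate $o(n)$.

**Remark 3.2.** The proof of Proposition 3.2 also verifies Assumption 3.1, with $T=[0,L]$, for every continuous stationary Gaussian process whose correlation function satisfies (i) and has a positive integral. This includes the Lamperti transforms of fractional Brownian motion and of integrated Brownian motion, whose correlations are positive. For either of these two processes on $[1,t]$, we obtain $\beta_k\sim\beta_1(\kappa\log t)^{k-1}/(k-1)!$ as $t\to\infty$, with $\kappa$ depending on the process.

## 4 Numerical results

This section illustrates the large sample bound and is not used in the proofs.

For $b=1/2$, Slepian (1961) gives $F(h)=\Phi(h)^2-\phi(h)\{h\Phi(h)+\phi(h)\}$. Lemma 3.1 then yields $\beta_2=1/2$. For $b=1/3$, differentiating formula (2.8) of Noonan and Zhigljavsky (2019) yields
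$$\beta_2=\frac1{2\pi}\Big(\frac3{\sqrt2}\arctan\sqrt2-1\Big).$$

| $b$ | $\beta_1$ | $\beta_2$ | $\lambda$ | right side of (2), $k=2$ | simulated $\beta_2$ |
|---|---|---|---|---|---|
| 1/2 | 0.1817 | 0.5000 | 2.75 | 0.3304 | 0.5142 |
| 1/3 | 0.0363 | 0.1634 | 4.50 | 0.0714 | 0.1707 |

The last column comes from Table 1 of Zhang and Shao (2014). It is based on discretized paths, which raises the violation probability.

Noonan and Zhigljavsky (2019) report the approximations $\vartheta(h)\approx1.5972,\ 1.4632,\ 1.3365$ at $h=0,\ 0.1,\ 0.2$. A finite difference suggests $\kappa\approx1.73$, close to the increment $1.74$ between the two exact values of $\lambda$. Nonoverlapping blocks have $\lambda=1/b$ by (1), so overlapping appears to increase $\lambda$ by about 73%.

For $b=0.1$ and $k=10$, extrapolation gives $\beta_1\approx5\times10^{-7}$ and $\lambda\approx16.6$. The right side of (2) is then about $5\times10^{-6}$, whereas (3) gives about $0.13$. Table 3 of Zhang and Shao (2014) has violation probabilities between $0.13$ and $0.74$ for this design with $n=400$. The example lies outside the range of Theorem 3.2 and indicates only an order of magnitude.

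## 5 Conclusion

Under the assumptions above, the effect of dimension on the coverage bound has the same asymptotic form as in Wendel's formula. Blocking and serial dependence enter through only two numbers, $F(0)$ and $F'(0+)$.

The large sample result applies to any series satisfying the functional central limit theorem. The finite sample results do not cover non-Gaussian data or coordinates with different autocorrelations. For EBEL, and for correlations that are negative or of infinite range, we have treated only fixed $k$.

## 6 Technical appendix

### 6.1 Preliminaries

Take increasing finite subsets of $T$ with dense union. By path continuity and compactness of the sphere, their values of $F(h)$ and $\beta_k$ decrease to those of $T$. The assumptions pass to every subset that meets the required unit intervals, and Lemma 6.1 below gives $\beta_1>0$ for large $L$. It therefore suffices to prove Theorems 3.1 and 3.2 and Proposition 3.1 for finite $T$. We assume $T$ finite unless stated otherwise.

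Write $R=(r_{st})$, and equip $\mathbb R^T$ with the inner product $\langle g,\tilde g\rangle=g^\top R^{-1}\tilde g$ and its norm $\|\cdot\|$. The column $r_t$ of $R$ has norm one, and $\langle r_t,g\rangle=g_t$. If $g_t=\operatorname{Cov}(X_t,\zeta)$, then $\|g\|^2\le\operatorname{Var}\zeta$.

Let $p$ be the density of $X$ and let $K=[0,\infty)^T$. For $J\subset T$ put $K_J=\{x\in K:x_J=0\}$ and
$$F_J(g)=\int_{K_J}p(x-g)\,dx,$$
where the integral is over the coordinates outside $J$. Then $F(g):=F_\emptyset(g)=P(X\ge-g)$, and $\partial F_J/\partial g_t=F_{J\cup\{t\}}$ for $t\notin J$. A scalar argument $h$ stands for $h\mathbf 1$.

Each $F_J$ is log-concave, because marginals of log-concave functions are log-concave [Prékopa (1973)]. On the other hand,
$$e^{\|g\|^2/2}F_J(g)=\int_{K_J}p(x)e^{\langle x,g\rangle}dx\tag{5}$$
is log-convex.

Define $\mu_t=F_{\{t\}}(0)/F(0)$ and $\mu(g)=\sum_t\mu_tg_t$. Write $\mu(Q)=\sum_{t\in Q}\mu_t$ and $\Lambda=\mu(T)$. The two tangent inequalities at zero give
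$$\mu(g)-\tfrac12\|g\|^2\le\log\frac{F(g)}{F(0)}\le\mu(g).\tag{6}$$
Differentiating (5) gives the equality below. The inequality follows by applying (6) and $F\le1$ to multiples of $g$:
$$\mu(g)=E[\langle X,g\rangle\mid X\in K]\le\|g\|\sqrt{2\log(1/F(0))}.\tag{7}$$

We also use standard conic integral geometry [Schneider and Weil (2008, Section 6.5); McCoy and Tropp (2014); Götze et al. (2021)]. Projection onto $K$ writes each vector uniquely as
$$x-\sum_{t\in J}y_tr_t,\qquad J\subset T,\quad x\in K_J,\quad y_t>0.\tag{8}$$
Let $\nu_j$ be the probability that $|J|=j$ in the decomposition of $X$. These are the conic intrinsic volumes of the cone generated by the $r_t$. Splitting $X$ into independent components in $\operatorname{span}\{r_t:t\in J\}$ and its orthogonal complement gives
$$\nu_j=\sum_{|J|=j}w(J)F_J(0),\qquad w(J)=\det R_J\int_{(0,\infty)^J}e^{-y^\top R_Jy/2}dy.\tag{9}$$
A singleton has weight $w=\sqrt{\pi/2}$, and a pair with correlation $\cos\alpha$ has weight $\alpha\sin\alpha$. Weights multiply over mutually uncorrelated subsets.

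The conic Crofton formula, combined with the Gauss–Bonnet relation, states that
$$\beta_k=2(\nu_{k-1}+\nu_{k-3}+\cdots).\tag{10}$$
Finally let $d=\operatorname{dist}(X,K)$. Given $|J|=j$, the variable $d^2$ has the $\chi_j^2$ law. Hence for $0<z<1$ and $s=z/\sqrt{1-z^2}$,
$$\sum_{j\ge0}\beta_{j+1}z^j=\frac2{1-z^2}\sum_{j\ge0}\nu_jz^j=\frac2{1-z^2}\,Ee^{-d^2/(2s^2)}.\tag{11}$$

*Proof of Lemma 3.1.* For finite $T$, (9) and (10) give $\beta_1=2F(0)$ and $\lambda=\sqrt{\pi/2}\,\Lambda$. The event $d\le h$ implies $X\ge-h$. With (6), this gives for $h>0$
$$\tfrac12\beta_1+\tfrac12\beta_2P(\chi_1\le h)\le F(h)\le\tfrac12\beta_1\exp\big(\sqrt{2/\pi}\,\lambda h\big).$$
These relations pass to compact $T$ by approximation. Now let $h\downarrow0$. ∎

**Lemma 6.1.** *Suppose that (i) and (ii) of Assumption 3.1 hold, and that some $g\ge1/2$ has $\|g\|^2\le CL$. Then for large $L$ we have $F(0)\ge e^{-CL}$ and $cL\le\Lambda\le CL$.*

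*Proof.* Symmetric convex sets are positively correlated under a centered Gaussian law [Royen (2014)]. By (ii) and Markov's inequality, $P(\max|X_t|\le2C_0)\ge2^{-\lceil L\rceil}$. Translating this symmetric set by $4C_0g$ puts it inside $K$. By the Cameron–Martin formula, the translation multiplies its probability by at least $e^{-8C_0^2\|g\|^2}$. Thus $F(0)\ge e^{-CL}$, and (7) gives $\Lambda\le2\mu(g)\le CL$.

By (i), we can choose a widely spaced set $D\subset T$ with $|D|\ge cL$ such that
$$\sum_{t\in D\setminus\{s\}}|r_{st}|\le\tfrac12\quad(s\in D),\qquad \sum_{t\in D}|r_{st}|\le3\quad(s\in T).$$
The eigenvalues of $R_D$ are at least $1/2$, so the density of $X_D$ is at most one. For a small constant $\epsilon$ it follows that
$$P\Big(X_D\ge0,\ \sum_{t\in D}X_t\le\epsilon|D|\Big)\le(e\epsilon)^{|D|}\le F(0)/2.$$
By (7),
$$\frac{\epsilon|D|}2\le E\Big[\sum_{t\in D}X_t\,\Big|\,X\in K\Big]=\sum_s\mu_s\sum_{t\in D}r_{st}\le3\Lambda.\qquad∎$$

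### 6.2 Proofs for fixed dimension

*Proof of Theorem 3.1.* Condition (iii) with $\varphi=1$ on $[0,1]$ supplies the vector required by Lemma 6.1. Hence $\lambda\asymp\Lambda\asymp L$. Put $a_j=\beta_{j+1}/(\beta_1\lambda^j)$. We shall prove that
$$\limsup\sum_{j\ge0}a_j\le e,\qquad \liminf a_j\ge\frac1{j!}\quad\text{for each }j.\tag{12}$$
Since $\sum_j1/j!=e$, Fatou's lemma then forces $a_j\to1/j!$.

**Step 1: a partition of $T$.** Given an interval $I$ of positive length, choose $\varphi\ge\mathbf 1_I$ with $\int\varphi^2\le2|I|$. Condition (iii), inequality (7) and Lemma 6.1 show that
$$\limsup\mu(T\cap LI)/\Lambda\le C\sqrt{|I|}.$$
By passing to subsequences, we may therefore assume that $\Lambda^{-1}\sum_t\mu_t\delta_{t/L}$ converges weakly to an atomless probability measure $\bar\mu$ on $[0,1]$.

Fix $N\ge3$ and disjoint closed intervals $I_1,\dots,I_N$, each of $\bar\mu$-measure $1/(N+1)$. Let $Q_i=T\cap LI_i$, and let $Q_0$ be the rest of $T$. Then $\mu(Q_i)/\Lambda\to1/(N+1)$ for $0\le i\le N$. By (i), correlations between distinct sets among $Q_1,\dots,Q_N$ tend to zero uniformly.

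**Step 2: the upper bound in (12).** Let $d_i=\max_{Q_i}(-X_t)_+$. The vector from $X$ to its projection onto $K$ has norm $d$. If $d_i>0$, one of its coordinates in $Q_i$ is at least $d_i$. The corresponding unit vectors $r_t$, for $i\ge1$, are asymptotically orthonormal. Hence $d_0\le d$ and $\sum_{i\ge1}d_i^2\le(1+o(1))d^2$, with a deterministic $o(1)$. For large $L$ this yields
$$d^2\ge\frac1Nd_0^2+\Big(1-\frac2N\Big)\sum_{i=1}^Nd_i^2.\tag{13}$$

Take $z=1/\lambda$ in (11), so that $s\Lambda\to\sqrt{2/\pi}$. Let $\xi_0,\dots,\xi_N$ be independent of each other and of $X$, with $P(\xi_i>x)=e^{-x^2/2}$ for $x\ge0$. Define a random barrier $g$ by
$$g=s\sqrt N\,\xi_0\ \text{ on }Q_0,\qquad g=\frac{s\,\xi_i}{\sqrt{1-2/N}}\ \text{ on }Q_i,\quad i\ge1.$$
By (13), $e^{-d^2/(2s^2)}\le P(X\ge-g\mid X)$. Then (6) gives
$$Ee^{-d^2/(2s^2)}\le EF(g)\le F(0)\,Ee^{\mu(g)}.$$
With $M(x)=Ee^{x\xi_0}$, we conclude that
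$$\limsup\sum_ja_j\le M\Big(\frac{\sqrt{2N/\pi}}{N+1}\Big)\,M\Big(\frac{\sqrt{2/\pi}}{(N+1)\sqrt{1-2/N}}\Big)^N.$$
Since $E\xi_0=\sqrt{\pi/2}$, the right side tends to $e$ as $N\to\infty$.

**Step 3: the minima of the conditioned process.** Let $V_i=\Lambda\min_{Q_i}X_t$ for $1\le i\le N$, and fix $v_i\ge0$. The upper bound in (6) gives
$$\limsup P(V_i\ge v_i\ \text{for all }i\mid X\in K)\le\exp\Big(-\sum_i\frac{v_i}{N+1}\Big).$$

For the reverse inequality, choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi\ge\epsilon+\sum_iv_i\mathbf 1_{I_i}$ on $[0,1]$ and $\int\varphi\,d\bar\mu\le2\epsilon+\sum_iv_i/(N+1)$. Let $g$ be the covariance vector supplied by (iii). For large $L$, the conditional probability is at least
$$\frac{F(-g/\Lambda)}{F(0)}\ge\exp\Big(-\frac{\mu(g)}\Lambda-\frac{\|g\|^2}{2\Lambda^2}\Big)\to\exp\Big(-\int\varphi\,d\bar\mu\Big),$$
because $\|g\|^2=O(L)$ and $\Lambda\asymp L$. Thus, given $X\in K$, the $V_i$ converge jointly to independent exponential variables with mean $N+1$.

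**Step 4: the lower bound in (12).** We have $a_0=1$, so let $j=k-1\ge1$. We compare the set of violating directions with a cell of a Poisson hyperplane tessellation. For independent points, limits of this kind appear in Kabluchko et al. (2021).

Write $\mathbf X_t=(X_t,Y_t)$ with $Y_t\in\mathbb R^j$. Let
$$\mathcal U=\{u\in\mathcal S^j:u^\top\mathbf X_t\ge0\ \text{for all }t\},$$
and denote its surface measure by $|\mathcal U|$. On the event $|\mathcal U|>0$, the function $\mathbf 1\{u\in\mathcal U\}/|\mathcal U|$ integrates to one. Rotation invariance therefore gives
$$\beta_k\ge|\mathcal S^j|\,F(0)\,E\big[|\mathcal U|^{-1}\mid X\in K\big].\tag{14}$$

Let $t_i$ minimize $X$ on $Q_i$, and put
$$\mathcal P=\{v\in\mathbb R^j:V_i+v^\top Y_{t_i}\ge0,\ 1\le i\le N\}.$$
Given $X\in K$, all $V_i$ are positive almost surely. If $\mathcal P$ is bounded, convexity confines $\mathcal U$ to the hemisphere $u_1>0$. Central projection onto $\{u_1=1\}$ does not decrease area and maps $\mathcal U$ into $\{1\}\times\Lambda^{-1}\mathcal P$. Hence
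$$|\mathcal U|^{-1}\ge\Lambda^j/\operatorname{Vol}\mathcal P.\tag{15}$$
If $\mathcal P$ is unbounded, its volume is infinite and (15) is trivial.

The process $Y$ is independent of $X$. By Steps 1 and 3, the $Y_{t_i}$ converge jointly with the $V_i$ to independent $N(0,I_j)$ vectors, independent of the limiting $V_i$. As $N\to\infty$, the smallest $l$ of the limiting $V_i$ converge to the first $l$ points $\tau_1<\dots<\tau_l$ of a unit rate Poisson process on $(0,\infty)$.

For finitely many constraints with $V_i>0$, the reciprocal volume is lower semicontinuous in the coefficients. It can only decrease when constraints are dropped. Letting first $L$, then $N$, and then $l$ tend to infinity, we obtain
$$\liminf\Lambda^{-j}E\big[|\mathcal U|^{-1}\mid X\in K\big]\ge E[1/\operatorname{Vol}\mathcal Z],\tag{16}$$
where $\mathcal Z=\{v:\tau_i+v^\top G_i\ge0\text{ for all }i\}$ and the $G_i$ are independent $N(0,I_j)$ vectors.

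By symmetry of the $G_i$, the hyperplanes bounding $\mathcal Z$ may equally be generated by a Poisson process $(\tau_i)$ of rate $1/2$ on $\mathbb R$. So $\mathcal Z$ is the zero cell of a stationary Poisson hyperplane tessellation. Its mean reciprocal volume equals the intensity of cells, which equals the intensity of vertices [Schneider and Weil (2008, Sections 10.3 and 10.4)]. Counting vertices by the Mecke formula gives
$$E[1/\operatorname{Vol}\mathcal Z]=\frac{E|\det(G_1,\dots,G_j)|}{2^jj!}=\frac{\Gamma((j+1)/2)}{2^{j/2}\sqrt\pi\,j!}.$$
Since $|\mathcal S^j|=2\pi^{(j+1)/2}/\Gamma((j+1)/2)$, (14) and (16) yield
$$\liminf\frac{\beta_k}{2F(0)\Lambda^j}\ge\frac{(\pi/2)^{j/2}}{j!}.$$
This is the second part of (12). ∎

*Proof of Proposition 3.1.* Fix a small $h$ of either sign. Condition (iii) supplies vectors $g\le h\mathbf 1$ that converge uniformly to $h$ and have $\|g\|^2\le Ch^2L$. By (6),
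$$h\Lambda-Ch^2L-o(L)\le\log\frac{F(h)}{F(0)}\le h\Lambda.$$
Every limit point $\ell$ of $\sqrt{2/\pi}\,\lambda/L$ therefore satisfies $|\vartheta(0)-\vartheta(h)-h\ell|\le Ch^2$. Hence $\vartheta'(0)$ exists and equals $-\ell$. Theorem 3.1 shows that $0<\ell<\infty$. ∎

### 6.3 Proofs for growing dimension

Assumption 3.2 is in force, and all constants depend only on $C_0$. The plan is to show that (9) is dominated by sets of well separated points, and then to estimate their contribution by induction.

**Lemma 6.2.** *Let $|h|\le1$ and $J\subset T$. If $Q\subset T$ has diameter at most one and distance at least one from $J$, then*
$$\sum_{t\in Q}F_{J\cup\{t\}}(h)\le CF_J(h).$$

*Proof.* By splitting $Q$ into boundedly many pieces, we may assume $r_{st}\ge1/2$ on $Q\times Q$. Let $P_J$ be the law of $X$ given $X_J=-h$ and $X\ge-h$. Put $\mu_t^J=F_{J\cup\{t\}}(h)/F_J(h)$ for $t\notin J$, and let $B=\sum_{t\in Q}\mu_t^J$.

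For $t\in Q$ the vector $r_t$ vanishes on $J$. Differentiating $\log F_J$ in this direction gives
$$E_JX_t=\sum_{s\notin J}r_{st}\mu_s^J\ge B/2.$$

Hargé (2004) showed that reweighting a Gaussian law by a log-concave function cannot increase the expectation of a convex function of the centered vector. Apply this to the law of $X$ given $X_J=-h$, under which $X_Q$ keeps its unconditional distribution. We obtain
$$E_J\max_Q|X_t-E_JX_t|\le E\max_Q|X_t|\le2C_0.$$
If $B\ge4+8C_0$, Markov's inequality gives $P_J(\min_QX_t\ge2)\ge1/2$. But log-concavity of $F_J$ gives
$$P_J\big(\min_QX_t\ge1-h\big)=\frac{F_J(h\mathbf 1-\mathbf 1_Q)}{F_J(h)}\le e^{-B}<\frac12.$$
Since $1-h\le2$, this is a contradiction. ∎

Call a nonempty set $A\subset T$ a *cluster* if its consecutive points are at most two apart. Every subset of $T$ splits uniquely into maximal clusters. We call it *separated* if these are all singletons.

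**Lemma 6.3.** *Let $|h|\le1$, $J\subset T$ and $a\ge1$. Summing over the clusters $A$ of size $a$ at distance more than two from $J$, we have*
$$\sum_Aw(A)F_{J\cup A}(h)\le L(C\sqrt a)^aF_J(h).$$

*Proof.* Each such cluster lies in an interval $[i,i+2a]$ with integer $0\le i\le L$. Fix $i$, and let $Q$ consist of the points of $T$ in this interval at distance more than two from $J$. Let $Q^+$ consist of the points of $T$ within distance one of $Q$.

For $A\subset Q$ with $|A|=a$, consider the points
$$x-v,\qquad x\in K_{J\cup A},\quad v=\sum_{t\in A}y_tr_t,\quad y_t>0,\quad\|v\|\le1.\tag{17}$$
By the uniqueness in (8), different sets $A$ give disjoint sets of points. The map from $(x,y)$ to the coordinates of $x-v$ outside $J$ has Jacobian $\det R_A$.

Since $0\le v\le\mathbf 1_{Q^+}$, all points in (17) vanish on $J$ and are at least $-\mathbf 1_{Q^+}$. The integral of $p(\cdot-h\mathbf 1)$ over their union is therefore at most
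$$F_J(h\mathbf 1+\mathbf 1_{Q^+})\le e^{Ca}F_J(h),$$
by log-concavity and Lemma 6.2.

For a lower bound, note that $v\le1$ forces the sum of the $y_t$ over any interval of length $1/C_0$ to be at most two. Hence $\sum_Ay_t\le Ca$. Since $\langle x,v\rangle=0$,
$$p(x-v-h\mathbf 1)=p(x-h\mathbf 1)\,e^{-h\sum_Ay_t-\|v\|^2/2}\ge e^{-Ca}\,p(x-h\mathbf 1)\,e^{-\|v\|^2/2}.$$
By polar integration in $v$, the set (17) contributes at least
$$e^{-Ca}P(\chi_a\le1)\,w(A)F_{J\cup A}(h).$$
Now use $P(\chi_a\le1)\ge(c/\sqrt a)^a$, and sum over $A$ and $i$. ∎

*Proof of Theorem 3.2.* By taking $c$ small, we may assume that $L$ is large. Lemma 6.1 applies with $g=\mathbf 1$, so $\lambda\asymp L$.

Put $\Lambda(h)=F'(h)/F(h)$. Log-concavity, (5) and $\|\mathbf 1\|^2\le C_0L$ give $-C_0L\le\Lambda'(h)\le0$. Hence there is a constant $h_0\in(0,1]$ such that
$$\Lambda(h)\asymp L,\qquad|(\log\Lambda)'(h)|\le C\qquad(|h|\le h_0).\tag{18}$$

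**Step 1: a recursion for separated sets.** Let $S_j(h)$ be the sum of $F_J(h)$ over separated sets of size $j$, with $S_{-1}=0$. Then $S_0=F$ and $S_1=F'$.

For $s\in J$, (5) shows that the derivative of $F_J$ at $h\mathbf 1$ in direction $r_s$ is $-hF_J(h)$. If $J$ is separated, the vector $\mathbf 1-\sum_{s\in J}r_s$ vanishes on $J$. Consequently, for $|J|=j$,
$$F_J'(h)=-jhF_J(h)+\sum_{t\notin J}\Big(1-\sum_{s\in J}r_{st}\Big)F_{J\cup\{t\}}(h).$$
Sum this over separated $J$. The terms in which $J\cup\{t\}$ is separated contribute $(j+1)S_{j+1}$.

In every other term, $J\cup\{t\}$ consists of singletons and one maximal cluster $A$ of size two or three. At most one $s\in J$ is correlated with $t$. Write that correlation as $\cos\alpha\ge0$, taking $\alpha=\pi/2$ if there is none. The coefficient of the term satisfies
$$0\le1-\cos\alpha\le\alpha\sin\alpha\le w(A).$$
Each such set $J\cup\{t\}$ arises from at most three pairs $(J,t)$. Lemma 6.3 now gives, for $j\ge1$,
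$$0\le S_j'+jhS_j-(j+1)S_{j+1}\le CL(S_{j-1}+S_{j-2}).\tag{19}$$

**Step 2: solving the recursion.** Define
$$u_j(h)=\log\frac{j!\,S_j(h)}{F(h)\Lambda(h)^j}.$$
We claim that, for a sufficiently large constant $D\ge1$ and all $j$ with $D^2j^2/L\le h_0$,
$$|u_j(h)|\le\frac{D^2j^2}L\qquad\text{when }|h|\le h_0-\frac{Dj^2}L.\tag{20}$$
We have $u_0=u_1=0$. Suppose (20) holds up to $j\ge1$. Take $h$ in the range for $j+1$ and put $\eta=Dj/L$. Then $h\pm\eta$ lies in the range for $j$. The constants $C$ and $C_1$ below do not depend on $D$.

Sums of log-convex functions are log-convex, so (5) shows that $\log S_j(h)+C_0Lh^2/2$ is convex. Thus $(\log S_j)'(h)$ lies between the backward and forward difference quotients with step $\eta$, up to an error $C_0L\eta/2$. We estimate these quotients from
$$\log S_j=\log F+j\log\Lambda+u_j-\log j!,$$
using (18) and (20). This gives
$$\Big|\frac{S_j'(h)}{S_j(h)}-\Lambda(h)\Big|\le CL\eta+Cj+\frac{2D^2j^2}{L\eta}\le CDj.$$

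The induction hypothesis gives $|u_i(h)|\le1$ for $i\le j$. Hence $(S_{j-1}+S_{j-2})/S_j\le Cj/L$, and (19) yields
$$\Big|\frac{(j+1)S_{j+1}(h)}{\Lambda(h)S_j(h)}-1\Big|\le\frac{CDj}L.$$
The right side is at most $CL^{-1/2}$, so we may take logarithms to get $|u_{j+1}(h)-u_j(h)|\le C_1Dj/L$. Choosing $D\ge C_1$ proves (20).

Write $\pi_j=F(0)\lambda^j/j!$. By (20) at $h=0$, the separated sets contribute
$$(\pi/2)^{j/2}S_j(0)=\pi_je^{u_j(0)}=\pi_j\{1+O(j^2/L)\}$$
to $\nu_j$, uniformly in $j\le c\sqrt L$.

**Step 3: the remaining sets.** From each set in (9) that is not separated, remove its leftmost maximal cluster of size at least two. The weight factorizes, and Lemma 6.3 gives
$$0\le\nu_j-\pi_je^{u_j(0)}\le L\sum_{a=2}^j(C\sqrt a)^a\nu_{j-a}.$$
Suppose inductively that $\nu_i\le4\pi_i$ for $i<j$. Since $\pi_{j-a}\le(j/\lambda)^a\pi_j$, the right side is at most
$$4L\pi_j\sum_{a=2}^j\Big(\frac{Cj\sqrt a}L\Big)^a\le C\pi_j\frac{j^2}L.$$
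Here we used $Cj^{3/2}/L\le1/2$, which holds for large $L$. Because $e^{u_j(0)}\le e$, the induction closes if $c$ is small.

We have shown that $\nu_j=\pi_j\{1+O(j^2/L)\}$ for $j\le c\sqrt L$. In (10), the terms after $\nu_{k-1}$ sum to at most $C\pi_{k-1}k^2/L^2$. This proves (4). ∎

### 6.4 Verification of the assumptions

*Proof of Proposition 3.2.* (a) First let $X$ be any continuous stationary Gaussian process whose correlation function $r$ satisfies (i) and $\int r>0$. It has a spectral density, so its finite-dimensional distributions are nonsingular. Condition (ii) follows from continuity and stationarity. Condition (iii) holds with
$$\zeta=\Big(\int r\Big)^{-1}\int X_s\varphi(s/L)\,ds.$$

The process $X_t=W_1(t+1)-W_1(t)$ on $[0,L-1]$ is of this type, with $r(t)=(1-|t|)_+$. It also satisfies Assumption 3.2, with $\zeta=W_1(L)$. Since $r\ge0$, the exponent $\vartheta$ exists. Apply Theorem 3.2 and Proposition 3.1.

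(b) Let $z_j$ be the first coordinate of $f_j$, and put $\sigma_i^2=\operatorname{Var}(z_1+\dots+z_i)$. The spectral density is continuous and positive. So the eigenvalues of the covariance matrix $\Gamma_n$ of $z=(z_1,\dots,z_n)^\top$ lie in $[c,C]$, and $\sigma_i^2\asymp i$. For any $v\in\mathbb R^n$, the variable $\zeta=v^\top\Gamma_n^{-1}z$ satisfies
$$\operatorname{Cov}(z_j,\zeta)=v_j,\qquad\operatorname{Var}\zeta\le C\sum_jv_j^2.\tag{21}$$

Take $L=n/m$ and $X_{i/m}=(z_{i+1}+\dots+z_{i+m})/\sigma_m$ for $0\le i\le n-m$. These variables are linearly independent. Condition (i) holds with $\psi(x)=C\sum_{|l|\ge x-1}|\gamma_l|$. Since $E(X_s-X_t)^2\le C|s-t|$, condition (ii) follows by Sudakov–Fernique comparison with Brownian motion. Condition (iii) follows from (21) with $v_j=\sigma_m\varphi(j/n)/m$. Theorem 3.1 gives the first assertion.

For the second, index the block sums by $i/(m+q)$ and take $L=(n+q)/(m+q)\asymp n/m$. The correlations are nonnegative and vanish at distance at least one, and the increment bound persists. Taking $v_j=\sigma_m/m$ in (21) completes the verification of Assumption 3.2.

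(c) Take $L=\log n$ and $X_{\log i}=(z_1+\dots+z_i)/\sigma_i$. For $i\le j$, the covariance of the two partial sums is at most $i\sum_l|\gamma_l|$ in absolute value. So (i) holds with $\psi(x)=Ce^{-x/2}$. Also
$$E(X_{\log j}-X_{\log i})^2\le C\frac{j-i}j\le C\log(j/i),$$
which gives (ii).

Finally, choose $v$ in (21) so that $v_1+\dots+v_i=\sigma_i\varphi(\log i/L)$. The differences $\sigma_i^2-\sigma_{i-1}^2=\sum_{|l|<i}\gamma_l$ are bounded. Hence
$$|v_i|\le Ci^{-1/2}\big\{|\varphi(\log i/L)|+\|\varphi'\|_\infty/L\big\},$$
and $\sum_iv_i^2\le CL\int\varphi^2+o(L)$. This is (iii), and Theorem 3.1 applies. ∎

## References

Feldheim, N., Feldheim, O. and Mukherjee, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

Götze, F., Kabluchko, Z. and Zaporozhets, D. (2021). Grassmann angles and absorption probabilities of Gaussian convex hulls. *Zap. Nauchn. Sem. POMI* **501**.

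Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130**.

Kabluchko, Z. (2026a). Ornstein–Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.

Kabluchko, Z. (2026b). Asymptotic non-absorption probabilities for convex hulls of symmetric random walks. arXiv:2612.39201.

Kabluchko, Z., Temesvari, D. and Thäle, C. (2021). A new approach to weak convergence of random cones and polytopes. *Canad. J. Math.* **73**.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* **27**.

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. *Ann. Statist.* **25**.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**.

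Noonan, J. and Zhigljavsky, A. (2019). Approximating Shepp's constants for the Slepian process. arXiv:1812.11101.

Nordman, D. J., Bunzel, H. and Lahiri, S. N. (2013). A nonstandard empirical likelihood for time series. *Ann. Statist.* **41**.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Shepp, L. A. (1971). First passage time for a particular Gaussian process. *Ann. Math. Statist.* **42**.

Slepian, D. (1961). First passage time for a particular Gaussian process. *Ann. Math. Statist.* **32**.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**.

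Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11**.

Zhang, X. and Shao, X. (2014). On the coverage bound problem of empirical likelihood methods for time series. arXiv:1401.5002.
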